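\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\beta^{\natural}}
\newcommand{\Pt}{\Pi^{\natural}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\err}{\mathsf{err}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{\bf Compressible Signal Recovery with Shuffled Labels:\\ Statistical Limits and a Phase Transition at $q=2/3$}
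\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model $y=\Pt X\bt+\sigma w$, where $X\in\RR^{n\times p}$ is Gaussian, $n$ is polynomially smaller than $p$, $\Pt$ is an arbitrary unknown permutation, and the unit vector $\bt$ is only approximately sparse. With known labels and no noise, compressed sensing recovers an $\ell_q$ ball, $q\le1$, with error $(\log p/n)^{1/q-1/2}$. We show that shuffling splits this theorem at $q=2/3$. For $q>2/3$, recovery is impossible even without noise: no estimator correlates with the signal or matches a positive fraction of the labels. For $q<2/3$, the classical rate holds once $n\gtrsim n_*=(\log p)^{(2-q)/(2-3q)}$. This sample number is necessary, and the rate is attained in quasi-polynomial time $e^{O(n_*)}$ with no bound on the number of permuted rows. At $q=2/3$ the minimax error is $1\wedge e^{\Theta(\sqrt{\log p})}/n$. Exact recovery of the permutation has a second transition, at $q=2/5$.

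We also characterize the minimax error of every compact signal set, up to universal constants and down to the level $\max(\sigma,1/n)$. It is governed by a Hausdorff content. Metric entropy does not determine it: two sets with entropies of the same order have errors $n^{-1+o(1)}$ and $1-o(1)$.
\end{abstract}

\section{Introduction}
The subject of this paper is the shuffled sensing model
\[
y=\Pt X\bt+\sigma w .
\]
The design matrix $X$ and the responses $y$ are observed, while the permutation $\Pt$, the signal $\bt$ and the noise $w$ are not. Such data arise when two databases are linked without identifiers, or when sensors report values without addresses.

\citet{ZL} showed that an exactly $k$-sparse signal can be handled with $n\gtrsim k\log p$ samples, provided that the signal-to-noise ratio ($\snr$) is a large power of $n$. For arbitrary permutations they use exhaustive search. Their efficient estimator needs all but $O(n/\log n)$ rows to stay in place.

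Compressed sensing is useful largely because it does not need exact sparsity. If the sorted coefficients decay like $i^{-1/q}$, $q<1$, then $n$ labeled samples give error $(\log p/n)^{1/q-1/2}$ \citep{CT,Don}. We ask whether this survives the loss of the labels. Treating the small coefficients as noise in the theorem of Zhang and Li covers only very fast decay and gives no converse. We find that the answer changes at the decay $i^{-3/2}$. Faster decay gives the labeled rate. At this decay or slower, even the position of the dominant coefficient can be hidden.

\medskip\noindent\textbf{Related work.}
For dense signals, \citet{UHV} settled noiseless uniqueness, and \citet{PWC} and \citet{LWX} found the $\snr$ needed to recover the permutation. \citet{HSS} gave an $\snr$ lower bound for estimating the signal, and a lattice algorithm for the noiseless case with $n>p$. \citet{APZ} proposed matching permutation-invariant statistics.

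Closest to our general theorem is the work of \citet{GWX}. For a signal uniform on the sphere of $\RR^d$, they place the detection and estimation threshold at $\sigma^2\asymp1/(d\log d)$ when $d=o(\log n/\log\log n)$, and they give a sparse analogue. In higher dimensions their bounds leave a quadratic gap. Our histogram test is a weighted version of theirs that also uses the Gaussian tail. Our second moment calculation starts from the cycle expansion of \citet{BH}; see also \citet{JWX}. We truncate that expansion, which closes the gap. Without the truncation, the argument would prove impossibility only for $q\ge1$.

Energies, equilibrium measures and Hausdorff contents are classical tools \citep{Mat}, and fractal dimensions govern labeled lossless compression \citep{Alb}. Sums of sparse vectors at geometric scales were used for lower bounds by \citet{DIPW}. We know of no earlier minimax result for compressible signals under arbitrary shuffling.

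\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove lower and upper bounds for every compact signal set. They match up to universal constants (Corollary~\ref{cor:char}).
\item We determine the phase diagram of $\ell_q$ balls (Table~\ref{tab}), together with the sample number and the $\snr$ at which recovery begins.
\item For $q<2/3$ we give a quasi-polynomial estimator with the optimal noiseless rate. After a coarse search it solves $O(\log n)$ convex programs.
\end{itemize}

\noindent\textbf{Notations.}
The letters $c,C$ stand for positive constants that may change between lines, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\vee,\wedge$ for maximum and minimum, $\|\cdot\|$ for the Euclidean norm, $\Sph$ for the unit sphere of $\RR^p$, and $\mathbb B(b,r)$ for a closed ball. The increasing rearrangement of $v$ is $v^\uparrow$, and $|\beta|_{(i)}$ is the $i$-th largest magnitude in $\beta$. The $\ell_2$ and $\ell_1$ norms of $\beta$ outside its $s$ largest entries are $\tau_s(\beta)$ and $\tau^{(1)}_s(\beta)$. A permutation and its matrix are identified.

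\section{Problem Statement}
We observe $X$, with independent rows $x_i\sim N(0,I_p)$, and
\[
y_i=\ip{x_{\Pt(i)}}{\bt}+\sigma w_i,\qquad 1\le i\le n,
\]
where $w\sim N(0,I_n)$ is independent of $X$. The signal lies in a known nonempty compact set $T\subset\Sph$, and $\sigma\in[0,1]$ is known, so $\snr=\sigma^{-2}$. Put
\[
u=y/\sqrt{1+\sigma^2},\qquad \sigma_n=\sigma\vee n^{-1}.
\]
The \emph{minimax error} $\err(T)$ is the infimum of those $\eps$ for which some estimator satisfies $\PP(\|\widehat\beta-\bt\|\le\eps)\ge1/2$ for every $\bt\in T$ and every $\Pt$. An estimator can add noise to $y$, so a lower bound at one noise level holds at all larger ones.

The compressible classes are the strong and weak $\ell_q$ balls
\[
\cB_q=\{\beta\in\Sph:\|\beta\|_q\le R\}\ \subset\ \cW_q=\{\beta\in\Sph:|\beta|_{(i)}\le R\,i^{-1/q}\text{ for all }i\}.
\]
In statements about them we fix $q\in(0,2)$, $R>1$ and $\kappa\in(0,1)$, and we assume that $n$ is large and $n\le p^{\kappa}$. Constants in those statements may depend on $(q,R,\kappa)$. Constants in statements about a general $T$ are absolute. We set
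\[
\gamma=\frac{2q}{2-q},\qquad\text{so that}\quad\frac1\gamma=\frac1q-\frac12\quad\text{and}\quad\gamma<1\iff q<\frac23 .
\]
For $q<2/3$ we set $n_*=(\log p)^{1/(1-\gamma)}$. For example, $n_*=\log^3p$ when $q=1/2$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Range & $\err(\cB_q)$ & Recoverable labels & Results\\
\midrule
$q<2/5$ & $(\log p/n)^{1/q-1/2}$ & all & Theorems \ref{thm:lq}, \ref{thm:alg}, \ref{thm:perm}\\
$2/5\le q<2/3$ & $(\log p/n)^{1/q-1/2}$ & $n-o(n)$; not all if $q>2/5$ & Theorems \ref{thm:lq}, \ref{thm:alg}, \ref{thm:perm}\\
$q=2/3$ & $e^{\Theta(\sqrt{\log p})}/n$ & not all & Theorem \ref{thm:lq}, Corollary \ref{cor:lq}\\
$q>2/3$ & $1-o(1)$ & only $o(n)$ & Theorem \ref{thm:nothing}\\
\bottomrule
\end{tabular}
\caption{The phase diagram for $\sigma=0$ and $\log n\asymp\log p$. Errors are given up to constants.}
\label{tab}
\end{table}

\section{Statistical Lower Bounds}
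\subsection{Lower bound for an arbitrary signal set}
Our bounds are expressed through the continuous decreasing function
\[
m(r)=\begin{cases} n\log\dfrac{e}{nr}, & 0<r\le 1/n,\\[6pt] \dfrac1{r^2}\wedge\dfrac{\sqrt{\log(enr)}}{r}, & r\ge1/n.\end{cases}
\]
For $a>0$, define the Hausdorff content
\[
\cH_a(T,\eps)=\inf\Big\{\sum_je^{-a\,m(r_j)}:\ T\subset\bigcup_j\mathbb B(b_j,r_j),\ b_j\in\Sph,\ \sigma\le r_j\le\eps,\ r_j>0\Big\},
\]
where the covers are finite.

\begin{theorem}\label{thm:lb}
Let $\sigma_n\le\eps\le1$ and $\cH_{9000}(T,3\eps)\ge1$. Then every estimator satisfies
\[
\inf_{\bt\in T,\ \Pt}\PP\big(\|\widehat\beta-\bt\|<\eps/2\big)\le6e^{-m(\eps)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lb}. Here is an informal explanation in terms of coding. Suppose that a candidate $b$ is within $r$ of the signal. Then the histograms of $Xb$ and $y$, with bins somewhat wider than $r$, have nearly the same random fluctuations. About $m(r)$ bins are usable, so the data can confirm a description of length $m(r)$ at accuracy $r$. Recovery is possible if every signal has such a description at \emph{some} fine accuracy, which may depend on the signal. The condition $\cH_a<1$ is Kraft's inequality for these descriptions.

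For an $\ell_q$ ball, accuracy $r$ costs about $r^{-\gamma}\log p$ nats, while $m(r)$ is roughly $1/r$. Refining the description therefore helps when $\gamma<1$ and hurts when $\gamma>1$.

\subsection{Lower bounds for compressible signals}
\begin{theorem}\label{thm:nothing}
Fix $\eta_0>0$ and $\kappa<1$, and let $n\to\infty$ with $n\le p^\kappa$. There is a prior on unit vectors with
\[
|\bt|_{(i)}\le\eta_0\,i^{-3/2}\qquad\text{for all }i\ge2
\]
such that the following hold for uniformly random $\Pt$ and every $\sigma\ge0$.
\begin{itemize}
\item[(i)] The total variation distance between the law of $(X,y)$ and the product of its marginals tends to zero.
\item[(ii)] $\E\ip{\widehat\beta}{\bt}^2\to0$ for every estimator with $\|\widehat\beta\|\le1$.
\item[(iii)] Every estimator of $\Pt$ matches $o(n)$ labels in expectation.
\end{itemize}
In particular, $\err(\cW_{2/3})\to1$, and $\err(\cB_q)\to1$ for every $q>2/3$.
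\end{theorem}

For small $\eta_0$ these signals are close to a standard basis vector. With labels, $O(\log p)$ samples would identify that vector. Without labels, $p^{0.99}$ noiseless samples do not.

\begin{theorem}\label{thm:lq}
The following bounds hold for every $\sigma\in[0,1]$.
\begin{itemize}
\item[(a)] If $q<2/3$ and $\sigma_n^\gamma m(\sigma_n)\le c\log p$, then $\err(\cB_q)\gtrsim1$. For $\sigma=0$ the condition reads $n\lesssim n_*$.
\item[(b)] $\err(\cB_{2/3})\gtrsim1\wedge e^{c\sqrt{\log p}}/n$.
\item[(c)] If $q<2/3$ and $n\ge\log p$, then $\err(\cB_q)\gtrsim(\log p/n)^{1/\gamma}$, even when $\Pt$ is known.
\item[(d)] If $q>2/5$, then $\inf_{\bt\in\cB_q,\Pt}\PP(\widehat\Pi=\Pt)\to0$ for every estimator, as $n\to\infty$.
\end{itemize}
\end{theorem}

Part (c) is the usual compressed sensing rate. We include a proof because our criterion concerns each fixed signal rather than all signals at once.

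\section{The Exhaustive-Search Estimator}
\subsection{An arbitrary signal set}
We test a candidate $b\in\Sph$ at radius $r$ by comparing $z=Xb$ with $u$.
\begin{itemize}
\item If $r\le10^{-6}/n$, accept when $\|u^\uparrow-z^\uparrow\|^2\le10nr^2$.
\item Otherwise put $h=512(r\vee n^{-1})$, $M=\lfloor m(h)\rfloor$, $\cI_l=[(l-1)h,lh)$ and $\nu_l=n\PP(N(0,1)\in\cI_l)$. Accept when
\begin{equation}\label{eq:F}
F:=\sum_{l=1}^M\frac{\big|\#\{i:u_i\in\cI_l\}-\#\{i:z_i\in\cI_l\}\big|}{\sqrt{\nu_l}}\le\frac{3M}8 .
\end{equation}
\end{itemize}
Given a cover $\{\mathbb B(b_j,r_j)\}$ of $T$, the estimator tests each $b_j$ at radius $r_j$ and returns any accepted center.

\begin{theorem}\label{thm:ub}
There is an absolute constant $\lambda\in(0,1/2)$ with the following property. Let $\sigma_n\le\eps\le1/512$ and $\cH_\lambda(T,\eps)<1$, and take a cover that witnesses this. Then, for every $\bt\in T$ and every $\Pt$,
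\[
\PP\big(\|\widehat\beta-\bt\|\le1500\,\eps\big)\ge1-2e^{-\lambda m(\eps)}.
\]
\end{theorem}

\begin{corollary}\label{cor:char}
Let $\eps_a(T)=\inf\{\eps\ge\sigma_n:\cH_a(T,\eps)<1\}$. For all $n$, $p$, $\sigma\in[0,1]$ and $T$,
\[
c\,\eps_{9000}(T)\le\err(T)\vee\sigma_n\le C\,\eps_\lambda(T).
\]
\end{corollary}

\subsection{Compressible and sparse signals}
The next bounds match parts (a) and (b) of Theorem~\ref{thm:lq}.

\begin{corollary}\label{cor:lq}
(a) If $q<2/3$ and $\sigma_n^\gamma m(\sigma_n)\ge C\log p$, then $\err(\cW_q)\lesssim\sigma_n$.

(b) If $\sigma=0$, then $\err(\cB_{2/3})\le e^{C\sqrt{\log p}}/n$.
\end{corollary}

When $\log n\asymp\log p$ and $q<2/3$, recovery thus begins at $\snr\asymp n_*$, which is only polylogarithmic.

\begin{remark}
Both $\cB_{2/3}$ and $\cW_{2/3}$ have metric entropy of order $r^{-1}\log p$ for $1/n\le r\le c$. The upper bound is Lemma~\ref{lem:net}, and one level of the prior in Lemma~\ref{lem:prior} gives the lower bound. Yet for $\sigma=0$ and $\log n\asymp\log p$ their minimax errors are $n^{-1+o(1)}$ and $1-o(1)$. So Corollary~\ref{cor:char} needs covers with unequal radii.
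\end{remark}

\citet{ZL} observed in simulations that the support is often found even when the permutation is not. For binary signals and arbitrary permutations, our theorems give the $\snr$ needed for the support alone.

\begin{corollary}\label{cor:sparse}
Let $\bt$ have $k\le p/16$ entries equal to $k^{-1/2}$. Put $H=k\log(p/k)$, and assume $H\ge C$ and $n\ge CH$. Let $S_*=H+H^2/\log(n/H)$. If $\snr\ge CS_*$, the support can be recovered with probability $1-2e^{-H}$. If $\snr\le cS_*$, every estimator has worst-case success probability below $0.05$.
\end{corollary}

\section{A Quasi-Polynomial Estimator}
Let $q<2/3$. Searching a cover at the final accuracy would take time exponential in $n$. We search only to accuracy of order $1/n_*$ and then refine. If the current estimate $b$ has error $\delta$, a smoothed histogram of $y$ is nearly linear in $\bt-b$. This gives a \emph{labeled} regression problem with about $\delta^{-1}\wedge n$ samples, one per bin. Halving the error needs about $\delta^{-\gamma}\log p$ samples, which is fewer.

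For $q\le2/3$, let $\mathsf T_s(v)$ keep the $s$ largest entries of $v$ in magnitude, round them to $p^{-1-1/\gamma}\mathbb Z\cap[-2,2]$, and normalize the result (returning $e_1$ if it is zero). Let $\cN_s$ be the range of $\mathsf T_s$. Put $s(\delta)=\lceil(8C_0/\delta)^\gamma\rceil$, with $C_0$ from Lemma~\ref{lem:net}, and
\[
\delta_0=c_1/n_*,\qquad \eps_*=C_1\big(\sigma+(\log p/n)^{1/q-1/2}\big).
\]
The constants $c_1,C_1$ and the constant $A$ in Algorithm~\ref{alg} are chosen in Appendix~\ref{app:alg}.

\begin{algorithm}[h]
\caption{Histogram refinement.}\label{alg}
\begin{itemize}
\item \textbf{Input:} $X$, $y$, $\sigma$, $q$ and $R$.
\item \textbf{Stage I: Coarse search.} With $r=\delta_0/1500$, test every point of $\cN_{s(r)}$ at radius $r$. Let $b$ be an accepted point, and set $\delta=\delta_0$.
\item \textbf{Stage II: Refinement.} While $\delta>\eps_*$, put $h=A(\delta\vee n^{-1})$ and $M=\lfloor1/h\rfloor$. Define $f:\RR\to\RR^M$ by $f_l(t)=h\sin^2(\pi t/h)\one\{(l-1)h\le t<lh\}$. With $z=Xb$, compute
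\begin{align*}
\widetilde y&=\textstyle\sum_if(u_i)-\sum_if(z_i),\qquad \widetilde X=\sum_if'(z_i)x_i^\top,\\
\widehat v&\in\operatorname{argmin}\big\{\|\widetilde y-\widetilde Xv\|_1:\ v\perp b,\ \|v\|\le\delta,\ \|v\|_1\le3\delta\sqrt{s(\delta)}\big\}.
\end{align*}
Replace $b$ by $\mathsf T_{s(\delta/2)}(b+\widehat v)$ and $\delta$ by $\delta/2$.
\item \textbf{Output:} $\widehat\beta=b$.
\end{itemize}
\end{algorithm}

\subsection{Signal Recovery}
\begin{theorem}\label{thm:alg}
Let $q<2/3$, $n\ge Cn_*$ and $\sigma\le c/n_*$. For every $\bt\in\cW_q$ and every $\Pt$, Algorithm~\ref{alg} uses $e^{O(n_*)}$ arithmetic operations and, with probability at least $1-e^{-cn_*}$, returns $\widehat\beta$ with
\[
\|\widehat\beta-\bt\|\le C_1\Big(\sigma+\Big(\frac{\log p}n\Big)^{1/q-1/2}\Big).
\]
\end{theorem}

For $\sigma=0$, Theorem~\ref{thm:lq} shows that both the rate and the sample number are optimal. Only Stage I takes more than polynomial time.

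\subsection{Permutation Recovery}
Let $\widehat\Pi_1$ assign the responses to the rows in the order of $X\widehat\beta$. Call a response \emph{isolated} if no other response is within $7\sqrt n\,\eps_*$ of it. Keep the pairs of $\widehat\Pi_1$ whose response is isolated. Let $\widetilde\beta$ minimize the $\ell_1$ norm among vectors whose residual on those pairs has Euclidean norm at most $3\sigma\sqrt n$. Assign the other responses to the other rows in the order of $X\widetilde\beta$, and call the result $\widehat\Pi_2$.

\begin{theorem}\label{thm:perm}
In the setting of Theorem~\ref{thm:alg}, let $n\to\infty$.
\begin{itemize}
\item[(a)] If $n\eps_*\to0$, then $\widehat\Pi_1$ makes $o(n)$ errors with probability $1-o(1)$.
\item[(b)] If $n^2\eps_*\sqrt{\log n}\to0$, then $\PP(\widehat\Pi_2=\Pt)\to1$.
\end{itemize}
For $\sigma=0$ and $\log p=n^{o(1)}$, (a) applies to all $q<2/3$ and (b) to all $q<2/5$.
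\end{theorem}

\section{Conclusion}
Under a Gaussian design, the loss of all labels leaves the noiseless compressed sensing rate unchanged when the coefficients decay with an exponent above $3/2$. Below that exponent it makes recovery impossible. Both facts follow from a criterion that applies to every signal set.

Several questions remain. We assume that $\|\bt\|$ and $\sigma$ are known, and we do not determine the minimax error when it is smaller than $\sigma$. Exact permutation recovery at $q=2/5$ is undecided. We do not know whether Stage I can be done in polynomial time, and our method gives no fast algorithm for $k$-sparse signals with comparable entries.

\appendix
\section{Proof of Statistical Lower Bounds}\label{app:lb}
\subsection{Notation definition}
Differentiation gives $\frac12(m(r)\wedge n)\le-rm'(r)\le2m(r)$. Hence
\begin{equation}\label{eq:m}
m(Kr)\ge m(r)/K^2\quad(K\ge1),\qquad m(r/2)\ge m(r)+1/3\quad(r\le1).
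\end{equation}
Also, $rm(r)\ge1$ on $[1/n,1]$ and $rm(r)\le\sqrt{\log(en)}$ on $(0,1]$. We put $m(0)=\infty$.

In this appendix $\Pt$ is uniformly random, and primes denote independent copies. Let $\mathsf h_j$ be the orthonormal Hermite polynomials. For $|\theta|<1$, Mehler's kernel is
\begin{equation}\label{eq:mehler}
K_\theta(s,t)=\sum_{j\ge0}\theta^j\mathsf h_j(s)\mathsf h_j(t)=\frac1{\sqrt{1-\theta^2}}\exp\Big(\frac{\theta(s^2+t^2)}{2(1+\theta)}-\frac{\theta(s-t)^2}{2(1-\theta^2)}\Big).
\end{equation}
Let $Q$ be the law under which $X$ and $u\sim N(0,I_n)$ are independent. For $\sigma>0$ and $\rho=(1+\sigma^2)^{-1/2}$, the likelihood ratio with respect to $Q$ is $L_{\beta,\Pi}=\prod_iK_\rho(u_i,\ip{x_{\Pi(i)}}{\beta})$. Since $\E\,\mathsf h_j(\ip x\beta)\mathsf h_l(\ip x{\beta'})=\one\{j=l\}\ip\beta{\beta'}^j$,
\begin{equation}\label{eq:second}
\E_Q[L_{\beta,\Pi}L_{\beta',\Pi'}\mid u]=\prod_iK_\theta\big(u_i,u_{\Pi'^{-1}(\Pi(i))}\big),\qquad\theta=\rho^2\ip\beta{\beta'}.
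\end{equation}
Thus $L_\beta=\E_\Pi L_{\beta,\Pi}$ satisfies $\E_Q[L_\beta L_{\beta'}\mid u]=Z_u(\theta)$, where
\[
Z_u(\theta)=\E_\Pi\prod_iK_\theta(u_i,u_{\Pi(i)})=\sum_{j_1,\dots,j_n\ge0}\theta^{j_1+\dots+j_n}\Big(\E_\Pi\prod_i\mathsf h_{j_i}(u_{\Pi(i)})\Big)^2 .
\]
The last expression shows that $Z_u$ is nondecreasing on $[0,1)$ and that $Z_u(\theta)\le Z_u(|\theta|)$.

Given $\eps\in[\sigma_n,1]$, define a kernel and the \emph{energy} of a prior $\mu$ by
\[
\mathsf k_\sigma(d)=e^{240\,m(d\vee\sigma)}\one\{d<\eps\},\qquad\cE_\sigma(\mu)=\iint\mathsf k_\sigma(\|\beta-\beta'\|)\,d\mu(\beta)\,d\mu(\beta').
\]

\subsection{Proof of Theorem \ref{thm:lb}}
By Lemma~\ref{lem:energy}(b), it suffices to find $\mu$ on $T$ with $\cE_\sigma(\mu)\le e^{-2m(\eps)}$.

\medskip\noindent\textbf{Step I: $\sigma>0$.}
The kernel is bounded and lower semicontinuous, so the energy has a minimizer $\mu$. Mixing $\mu$ with a small point mass at $\beta$ shows that $\int\mathsf k_\sigma(\|\beta-\beta'\|)d\mu(\beta')\ge\cE_\sigma(\mu)$ for every $\beta\in T$. Suppose that $\cE_\sigma(\mu)>e^{-2m(\eps)}$. By Lemma~\ref{lem:energy}(a), every $\beta\in T$ has a radius $r_\beta\in[\sigma,\eps]$ with $\mu(\mathbb B(\beta,r_\beta))>e^{-1000m(r_\beta)}$.

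Finitely many of these balls cover $T$. Selecting greedily by decreasing radius gives disjoint balls, with radii $r_j$, whose triples cover $T$. By \eqref{eq:m},
\[
\cH_{9000}(T,3\eps)\le\sum_je^{-9000m(3r_j)}\le\sum_je^{-1000m(r_j)}<1,
\]
a contradiction.

\medskip\noindent\textbf{Step II: $\sigma=0$.}
Requiring all radii to be at least $t\in(0,\eps]$ can only increase the content. Step I therefore gives $\mu_t$ with $\cE_t(\mu_t)\le e^{-2m(\eps)}$. Let $\mu$ be a weak limit point as $t\to0$. For each $t'>0$ we have $\mathsf k_{t'}\le\mathsf k_t$ when $t\le t'$, so lower semicontinuity gives $\cE_{t'}(\mu)\le e^{-2m(\eps)}$. Let $t'\to0$ and use monotone convergence. \qed

\subsection{Proof of Theorem \ref{thm:nothing}}
Take the prior of Lemma~\ref{lem:prior} with $q=2/3$, $\psi=m$ and $\eta=(\eta_0\wedge1)/12$.

\medskip\noindent\textbf{Step I: decay.}
We have $m(a_{j+1})\le2^{j+1}\sqrt{\log(en)}/\eta$ and $\log B\gtrsim\log p$. So for large $p$, level $j$ has at most $2^j$ nonzero entries, for each $0\le j\le J$. Given $i\ge2$, let $j\ge1$ be largest with $2^j-1\le i/2$. The levels below $j$ hold at most $i/2$ entries. The other levels have total norm at most $2\eta2^{-j}\le8\eta/i$. Hence $|\beta|_{(i)}\sqrt{i/2}\le8\eta/i$, which gives the stated decay.

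\medskip\noindent\textbf{Step II: pairs with the same leading coordinate.}
Let $\eps=n^{-1}\vee(\log p)^{-1/3}$. Then $m(\eps)\to\infty$ and $m(\eps)\le\log^{2/3}p$. By Lemma~\ref{lem:limit}, and because noise can be added, it suffices to give bounds that are uniform over $0<\sigma\le\eps$. Let $\cG$ be the event of Lemma~\ref{lem:perm}, so that $\PP(\cG)\to1$.

Call a pair $(\beta,\beta')$ \emph{near} if $\xi_0=\xi_0'$. This has probability $1/B$ and implies $\theta\ge0$. If also $\|\beta-\beta'\|\ge\eps$, then $\theta\le e^{-\eps^2/4}$, so $Z_u(\theta)\le e^{240m(\eps)}$ on $\cG$. Pairs at distance below $\eps$ are controlled by \eqref{eq:Zk} and Lemmas~\ref{lem:energy}(a) and~\ref{lem:prior}. Therefore
\begin{equation}\label{eq:near}
\E[\one_{\rm near}\one_{\cG}Z_u(\theta)]\le e^{-2m(\eps)}+e^{240m(\eps)}/B\to0 .
\end{equation}

\medskip\noindent\textbf{Step III: conclusion.}
All other pairs have $|\theta|\le1/2$, so $\E_uZ_u(\theta)\le1+C|\theta|$ by Lemma~\ref{lem:perm}. Moreover, $\E|\ip\beta{\beta'}|\le1/B+a_J^2\to0$. With \eqref{eq:near}, this shows that $\one_\cG\int L_\beta\,d\mu$ has second moment at most $1+o(1)$ under $Q$. Its mean is $\PP(\cG)\to1$. This proves (i).

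For (ii) and (iii), let $\Phi$ be $\beta\beta^\top$ or $\Pi/\sqrt n$. For any estimator $\widehat\Phi$ of Frobenius norm at most one, Cauchy--Schwarz gives
\[
\E\ip{\widehat\Phi}\Phi\le\PP(\cG^c)+\Big(\E_{\beta,\Pi,\beta',\Pi'}\big[\ip\Phi{\Phi'}\,\E_Q[\one_\cG L_{\beta,\Pi}L_{\beta',\Pi'}]\big]\Big)^{1/2}.
\]
Here $0\le\ip\Phi{\Phi'}\le1$, so near pairs contribute $o(1)$. For $\Phi=\beta\beta^\top$, the other pairs contribute at most $C\,\E\ip\beta{\beta'}^2\to0$. For $\Phi=\Pi/\sqrt n$, the inner product is the fraction of fixed points of the permutation in \eqref{eq:second}. By symmetry, each remaining pair $(\beta,\beta')$ contributes at most
\[
n^{-1}\,\E K_\theta(u_n,u_n)\ \E Z_{(u_1,\dots,u_{n-1})}(\theta)\le C/n,
\]
because $\E K_\theta(u_n,u_n)=1/(1-\theta)$. This proves (ii) and (iii).

For small $\eta_0$ the prior is supported on $\cW_{2/3}$, and on $\cB_q$ for a given $q>2/3$. The last assertion follows from (ii) and from the error of the estimator $\widehat\beta=0$. \qed

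\subsection{Proof of Theorem \ref{thm:lq}}
In (a) and (b) we use Lemma~\ref{lem:prior} with $\psi(r)=m(r\vee\sigma)$. If $\sigma_n\le\eta/4$, then Lemma~\ref{lem:energy} with $\eps=\eta/4$ shows that accuracy $\eta/8$ is reached with probability at most $6e^{-16}$. It remains to check, using \eqref{eq:norm}, that the prior is supported on $\cB_q$.

\medskip\noindent\textbf{Part (a).}
Let $\eta$ be a small constant. If $\sigma>\eta/4$, lower it to $\eta/4$; the hypothesis then holds for all large $p$. The definition of $m$ gives
\[
m(x\sigma_n\vee\sigma)\le m(\sigma_n)\cdot\begin{cases}x^{-1}\sqrt{\log(ex)},&x\ge1,\\ \log(e/x),&x\le1.\end{cases}
\]
Since $0<\gamma<1$, the resulting bounds on the terms of \eqref{eq:norm} decay geometrically on both sides of $a_j=\sigma_n$. The sum is at most $C(\sigma_n^\gamma m(\sigma_n)/\log p)^{1-q/2}$. So $\|\beta\|_q\le R$ when $\eta$ and $c$ are small.

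\medskip\noindent\textbf{Part (b).}
We may take $\sigma=0$. Let $\eta=c\wedge e^{c\sqrt{\log p}}/n$, which exceeds $4/n$ for large $n$. Here $\gamma=1$. At most $\log_2(n\eta)$ indices have $a_j\ge1/n$, and each has $a_jm(a_j)\le\sqrt{\log(en\eta)}$. The other indices contribute $O(1)$ to $\sum_j(a_jm(a_j))^{2/3}$. The sum in \eqref{eq:norm} is thus at most $C(\log^2(en\eta)/\log p)^{2/3}$, which is small when $c$ is small.

\medskip\noindent\textbf{Part (c).}
Use $\psi(r)=n\log(e\eta/r)$ and $\eta=c(\log p/n)^{1/\gamma}$. The sum in \eqref{eq:norm} is at most $C(\eta^\gamma n/\log p)^{1-q/2}$, so the prior is supported on $\cB_q$. Reveal $\Pt$ and $\xi_0$. What remains is labeled regression for the unit vector $\xi=(\beta-a_0\xi_0)/a_*$, where $a_*=(1-a_0^2)^{1/2}\in[\eta/2,\eta/\sqrt3]$.

The distance $d=\|\xi-\xi'\|$ satisfies $\PP(d\le r)\le(r/e)^{1000n}$ for $r\le1/2$. By \eqref{eq:second} with $\Pi=\Pi'$, the labeled second moment is $(1-\theta)^{-n}\le(2/d^2)^n$ when $d<1/2$. As in Lemma~\ref{lem:energy}(b), the squared probability of estimating $\xi$ with error below $1/4$ is at most
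\[
\E\big[(2/d^2)^n\one\{d<1/2\}\big]\le\sum_{i\ge1}(2^{-i}/e)^{1000n}(8\cdot4^i)^n<1/16 .
\]
Hence $\err(\cB_q)\ge\eta/8$.

\medskip\noindent\textbf{Part (d).}
Take $\sigma=0$ and $\beta=\sqrt{1-a^2}\,e_1+a\xi$, where $\xi$ is uniform on the sphere of $4n$ other coordinates and $a=c\,n^{-1/\gamma}$. Then $\beta\in\cB_q$, and $n^2a/\log n\to\infty$ because $1/\gamma<2$. Let $Y$ be the corresponding $n\times4n$ block of $X$, and put $S=(YY^\top)^{-1}$. Given $X$, the vector $v=Y\xi$ has density proportional to $(1-v^\top Sv)_+^{(3n-2)/2}$.

With probability $1-o(1)$ we have $\|S\|_{\rm op}\le2/n$ and $v^\top Sv\le1/2$. We also have $\|Sv\|_\infty\le C\sqrt{\log n}/n$, since $(Sv)_i$ is the inner product of $\xi$ with an independent vector of squared norm $S_{ii}$. Swapping two responses at distance at most $a/\log n$ changes two entries of the implied $v$ by at most $1/\log n$. This changes $v^\top Sv$ by $o(1/n)$, and the likelihood by a factor $1+o(1)$.

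The responses are independent standard normal variables, whose smallest spacings have order $n^{-2}$. So the number of such swaps tends to infinity in probability, and the posterior mass $P_*$ of $\Pt$ tends to zero in probability. Finally, $\PP(\widehat\Pi=\Pt)\le t+\PP(P_*>t)$ for every $t>0$. \qed

\subsection{Supporting lemmas}
\begin{lemma}\label{lem:perm}
Let $u\sim N(0,I_n)$. Then $\E Z_u(\theta)\le\prod_{j\ge1}(1-|\theta|^j)^{-1}$. For $1/n\le\eps\le1$ there is an event $\cG$, depending only on $u$, with $\PP(\cG^c)\le5e^{-m(\eps)}$, on which
\[
Z_u(e^{-\delta^2})\le e^{60\,m(\delta)}\qquad\text{for all }0<\delta\le\eps .
\]
\end{lemma}

\begin{proof}
\textbf{Step I: a weighted cycle expansion.}
Let $0\le\theta<1$, let $g:\RR\to(0,1]$, and put $G=\prod_ig(u_i)$. On $L^2(N(0,1))$, the positive operator $\mathsf A=\sqrt g\,K_\theta\sqrt g$ has the same nonzero spectrum as $K_\theta^{1/2}gK_\theta^{1/2}\preceq K_\theta$. Its eigenvalues therefore satisfy $\alpha_j\le\theta^j$ for $j\ge0$. A cycle of length $l$ contributes $\operatorname{tr}\mathsf A^l$ to $\E[GZ_u(\theta)]$. By the cycle index formula, this expectation is the complete symmetric polynomial of degree $n$ in the $\alpha_j$. As $\alpha_0\le1$,
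\begin{equation}\label{eq:cycle}
\log\E[GZ_u(\theta)]\le-\sum_{j\ge1}\log(1-\alpha_j)=\sum_{l\ge1}\frac1l\sum_{j\ge1}\alpha_j^l .
\end{equation}
Taking $g=1$ proves the first claim.

\medskip\noindent\textbf{Step II: truncation.}
Let $1/n\le\delta\le1$, $\theta=e^{-\delta^2}$, $L=\sqrt{2\log(en\delta)}$ and $g(t)=1\wedge e^{(L^2-t^2)/2}$. Then $\int g(t)\,dt\le2L+2/L\le3L$. We bound $\sum_{j\ge1}\alpha_j^l$ in two ways. First, it is at most $\theta^l/(1-\theta^l)\le1/(l\delta^2)$. Second, drop all but one factor $g$ from the integral for the trace and use \eqref{eq:mehler}:
\[
\operatorname{tr}\mathsf A^l\le\E[g(u_1)K_{\theta^l}(u_1,u_1)]\le\frac{3L}{\sqrt{2\pi(1-\theta^{2l})}}\le\frac{2L}{\delta\sqrt l}\qquad\text{if }l\delta^2\le1 .
\]
If $l\delta^2>1$, the first bound is already below $2L/(\delta\sqrt l)$. So \eqref{eq:cycle} is at most
\[
\zeta(2)\delta^{-2}\ \wedge\ 2\zeta(3/2)L/\delta\le8m(\delta).
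\]
Next, $\E g(u_1)^{-1/2}\le1+\sqrt2e^{-L^2/2}\le e^{1/(n\delta)}$, so $\E G^{-1/2}\le e^{m(\delta)}$. H\"older's inequality gives
\[
\E Z_u(\theta)^{1/3}\le(\E GZ_u(\theta))^{1/3}(\E G^{-1/2})^{2/3}\le e^{4m(\delta)}.
\]
By Markov's inequality, $Z_u(e^{-\delta^2})\le e^{15m(\delta)}$ except with probability $e^{-m(\delta)}$.

\medskip\noindent\textbf{Step III: all scales.}
Let $\cG$ be the event that this bound holds at every $\delta=2^i/n\le\eps$, $i\ge0$, and that $\|u\|^2\le5n$. By \eqref{eq:m} and (F1) of Appendix~\ref{app:facts}, $\PP(\cG^c)\le5e^{-m(\eps)}$. Monotonicity of $Z_u$ and \eqref{eq:m} give the claim for $1/n\le\delta\le\eps$.

For $\delta<1/n$, compare $\theta=e^{-\delta^2}$ with $\theta_0=e^{-1/n^2}$ in \eqref{eq:mehler}. The coefficient $\theta/(1-\theta^2)$ increases with $\theta$, and $\theta/(1+\theta)-\theta_0/(1+\theta_0)\le n^{-2}$. Therefore
\[
Z_u(\theta)\le\Big(\frac{1-\theta_0^2}{1-\theta^2}\Big)^{n/2}e^{\|u\|^2/n^2}Z_u(\theta_0)\le(n\delta)^{-n}e^{20n}\le e^{20m(\delta)} .\qedhere
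\]
\end{proof}

\begin{lemma}\label{lem:limit}
Fix a prior, a closed convex set of decisions in a Euclidean space, and a lower semicontinuous gain with values in $[0,1]$. An upper bound on the expected gain of all estimators that holds for all small $\sigma>0$ also holds for $\sigma=0$. The same is true of an upper bound on the total variation distance to $Q$.
\end{lemma}

\begin{proof}
For a continuous estimator, apply Fatou's lemma as $\sigma\to0$. By the theorems of Lusin and Tietze, any estimator agrees with a continuous one outside a set of arbitrarily small probability under the noiseless law. Total variation is lower semicontinuous under weak convergence.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $\sigma_n\le\eps\le1$.
\begin{itemize}
\item[(a)] If a random $d\ge0$ satisfies $\PP(d\le r)\le e^{-1000m(r)}$ for all positive $r\in[\sigma,\eps]$, then $\E\,\mathsf k_\sigma(d)\le e^{-2m(\eps)}$.
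\item[(b)] Under a prior $\mu$, every estimator has $\PP(\|\widehat\beta-\bt\|<\eps/2)\le5e^{-m(\eps)}+\cE_\sigma(\mu)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Note that $d\vee\sigma>0$ almost surely. Let $r_i=\eps2^{-i}$. If $r_i/2<d\vee\sigma\le r_i$, then $\mathsf k_\sigma(d)\le e^{960m(r_i)}$. So the expectation is at most $\sum_{i\ge0}e^{-40m(r_i)}\le e^{-2m(\eps)}$, by \eqref{eq:m}.

(b) Let $\sigma>0$. If $d=\|\beta-\beta'\|<\eps$, then $0\le\theta=(1-d^2/2)/(1+\sigma^2)\le e^{-(d\vee\sigma)^2/4}$. Lemma~\ref{lem:perm} and \eqref{eq:m} give
\begin{equation}\label{eq:Zk}
Z_u(\theta)\le\mathsf k_\sigma(d)\qquad\text{on }\cG\text{, whenever }d<\eps .
\end{equation}
The probability of success together with $\cG$ is $\E_QW$, where $W=\one_\cG\int\one\{\|\widehat\beta-\beta\|<\eps/2\}L_\beta\,d\mu$. Two points within $\eps/2$ of $\widehat\beta$ are within $\eps$ of each other. Hence
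\[
(\E_QW)^2\le\E_QW^2\le\iint\one\{d<\eps\}\,\E[\one_\cG Z_u(\theta)]\,d\mu\,d\mu\le\cE_\sigma(\mu).
\]
The case $\sigma=0$ follows from Lemma~\ref{lem:limit}, since $\cE_\sigma\le\cE_0$.
\end{proof}

For the last lemma, let $q\le2/3$ and $0<\eta\le1/4$. Let $\psi(r)$ be either $m(r\vee\sigma)$, in which case we assume $\eta\ge1/n$, or $n\log(e\eta/r)$. Put
\begin{gather*}
B=\lfloor p^{(1-\kappa)/2}\rfloor,\qquad N=1000n+1,\qquad J=\lceil q^{-1}\log_2N\rceil,\\
a_j=\eta2^{-j}\ \ (1\le j\le J),\qquad a_0^2=1-\textstyle\sum_{j\ge1}a_j^2,\\
s_0=1,\qquad s_j=\lceil4000\,\psi(a_{j+1})/\log B\rceil\ \ (1\le j<J).
\end{gather*}
Let $\beta=\sum_{j=0}^Ja_j\xi_j$, where the levels $\xi_j$ are independent and use disjoint coordinates. For $j<J$, level $j$ has $s_j$ sections of $B$ coordinates, and one uniformly chosen coordinate of each section has the value $s_j^{-1/2}$. The last level is uniform on the unit sphere of $\RR^N$.

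\begin{lemma}\label{lem:prior}
This prior fits in $\RR^p$. The distance $d=\|\sum_{j\ge1}a_j(\xi_j-\xi_j')\|\le\|\beta-\beta'\|$ satisfies $\PP(d\le r)\le e^{-1000\psi(r)}$ for $0<r<\eta/2$. Moreover,
\begin{equation}\label{eq:norm}
\|\beta\|_q^q\le1+C\eta^q+C\sum_{j=1}^J\Big(\frac{a_j^\gamma\psi(a_j)}{\log p}\Big)^{1-q/2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $J\lesssim\log n$ and $\psi(a_J)\lesssim n\log n$, the prior uses $O(Bn\log^2n)=o(p)$ coordinates.

For $j<J$, the event $\|\xi_j-\xi_j'\|<1$ requires agreement in more than half of the sections. Its probability is at most $2^{s_j}B^{-s_j/2}\le B^{-s_j/4}$, as $B\ge16$. For $j\ge1$ this is at most $e^{-1000\psi(a_{j+1})}$, which handles $a_{j+1}\le r<a_j$. A spherical cap of radius $t\le1$ has measure at most $t^{N-1}$. For $r<a_J$, the last two levels therefore give the bound $e^{-1000\psi(a_J)}(r/a_J)^{1000n}$. This suffices, because $a_J\le1/n$ implies $\psi(r)\le\psi(a_J)+n\log(a_J/r)$.

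Finally, $\|a_j\xi_j\|_q^q=(a_j^\gamma s_j)^{1-q/2}$ for $j<J$, and $\|a_J\xi_J\|_q\le a_JN^{1/q}\le\eta$. Subadditivity of $t\mapsto t^{1-q/2}$ gives \eqref{eq:norm}.
\end{proof}

\section{Analysis of the Exhaustive-Search Estimator}
Our procedures do not use the order of $y$, so from now on we take $\Pt=I$. For $b\in\Sph$ and $z=Xb$, the pairs $(u_i,z_i)$ are independent standard bivariate normal vectors with correlation $\theta=\rho\ip\bt b$. With $d=\|\bt-b\|$, the variance $\Delta^2=2(1-\theta)$ of $u_i-z_i$ satisfies
\begin{equation}\label{eq:Delta}
d^2/2\le\Delta^2\le d^2+\sigma^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:ub}}
Fix a ball of the cover that contains $\bt$. By Lemma~\ref{lem:test}, its center is rejected with probability at most $e^{-2\lambda m(\eps)}$. The probability of accepting any center farther than $1500\eps$ from $\bt$ is at most $\sum_je^{-2\lambda m(r_j)}\le e^{-\lambda m(\eps)}$. \qed

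\subsection{Proofs of the corollaries}
\textbf{Corollary \ref{cor:char}.}
The lower bound is trivial if $\eps_{9000}(T)<10\sigma_n$. Otherwise apply Theorem~\ref{thm:lb} with $\eps=\eps_{9000}(T)/10$. One ball of radius $2$ covers $T$, so $\eps\le1/5$ and $6e^{-m(\eps)}\le6e^{-5}<1/2$. For the upper bound, apply Theorem~\ref{thm:ub} with $\eps=2\eps_\lambda(T)$ if this is at most $\frac1{512}\wedge\frac\lambda2$. Otherwise use $\err(T)\le1$. \qed

\medskip\noindent\textbf{Corollary \ref{cor:lq}.}
(a) By Lemma~\ref{lem:net}, $\cW_q$ is covered by $\exp(C\sigma_n^{-\gamma}\log p)$ balls of radius $\sigma_n$. The hypothesis makes $\cH_\lambda(\cW_q,\sigma_n)<1$ and forces $\sigma_n$ to be small. Apply Theorem~\ref{thm:ub}.

(b) Let $\beta\in\cB_{2/3}$ and $t_l=|\beta|_{(2^l)}$. Then $\tau_{2^i}(\beta)^2\le\sum_{l\ge i}2^lt_l^2$, so
\[
\sum_{i\ge0}\big(2^i\tau_{2^i}(\beta)\big)^{2/3}\le\sum_l2^{l/3}t_l^{2/3}\sum_{i\le l}2^{2i/3}\le C\sum_l2^lt_l^{2/3}\le CR^{2/3}.
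\]
Let $J=\lceil C_3\sqrt{\log p}\rceil$. The claim is trivial unless $n\ge4^J$. There are $J$ powers of two in $(n4^{-J},n2^{-J}]$. One of them, $s$, has $\tau_s(\beta)\le C_2/(sJ^{3/2})$, where $C_2$ depends only on $R$.

Put $r_s=3C_2/(sJ^{3/2})$. For large $J$ we have $2^{J/2}/n\le r_s\le4^J/n$ and $r_s\le1/J$. By Lemma~\ref{lem:net}, the balls of radius $r_s$ centered in $\cN_s$, over these $J$ values of $s$, cover $\cB_{2/3}$. Also, $m(r_s)\ge c\sqrt J/r_s\ge c'C_3^2\,s\log p$. So for large $C_3$,
\[
\sum_s|\cN_s|e^{-\lambda m(r_s)}\le\sum_sp^{-s}<1 .
\]
Apply Theorem~\ref{thm:ub} with $\eps=\max_sr_s$. \qed

\medskip\noindent\textbf{Corollary \ref{cor:sparse}.}
If $m(r)=t\in[1,n]$, then $r^{-2}=t\vee t^2/\log(enr)$ and $\log(enr)\asymp\log(en/t)$. Thus $t\asymp H$ corresponds to $r^{-2}\asymp S_*$.

For the upper bound, let $m(\eps)=C'H$ with $C'$ large, and let $\sigma\le\eps$. Center a ball of radius $\eps$ at each of the fewer than $e^{2H}$ signals. Since $\eps\le(C'H)^{-1/2}$, the error in Theorem~\ref{thm:ub} is below the minimum distance $\sqrt{2/k}$.

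For the lower bound, it suffices to treat $m(\sigma)=H/5000$. Choose one coordinate uniformly in each of $k$ sections of size $\lfloor p/k\rfloor$. As in Lemma~\ref{lem:prior}, $\PP(\|\beta-\beta'\|<1)\le e^{-H/5}$. Lemma~\ref{lem:energy} with $\eps=1/5$ bounds the success probability by $6e^{-5}<0.05$. \qed

\subsection{Supporting lemmas}
\begin{lemma}\label{lem:test}
There is an absolute $\lambda\in(0,1/2)$ such that the following holds for $r>0$ with $r\ge\sigma$ and $r\vee n^{-1}\le1/512$. If $d\le r$, the test rejects with probability at most $e^{-2\lambda(m(r)\wedge n)}$. If $d\ge1500(r\vee n^{-1})$, it accepts with probability at most $e^{-2\lambda m(r)}$.
\end{lemma}

\begin{proof}
\textbf{Case I: $r\le10^{-6}/n$.}
The first claim follows from $\|u^\uparrow-z^\uparrow\|\le\|u-z\|$, \eqref{eq:Delta} and (F1). For the second, acceptance gives a permutation $\Pi$ with $|u_i-z_{\Pi(i)}|\le5r$ for at least $n/2$ indices. Each set $\{i,\Pi(i)\}$ meets at most two others, so $N=\lceil n/6\rceil$ of them are disjoint. Disjoint sets give independent events. We have $\PP(|u_i-z_j|\le5r)\le5r$ for $i\ne j$, and the bound $5r/\Delta\le5nr$ for $i=j$. These probabilities sum to at most $10n^2r$. So the acceptance probability is at most
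\[
(10n^2r)^N/N!\le(164\,nr)^{n/6}\le(nr/e)^{n/12}=e^{-m(r)/12}.
\]

\noindent\textbf{Case II: $r>10^{-6}/n$.}
By \eqref{eq:m}, $M\ge c\,m(r)$. The bins fill $[0,L)$, where $L=Mh\le h^{-1}\wedge\sqrt{\log(enh)}$. Hence $\nu_l\ge nh\,e^{-L^2/2}/\sqrt{2\pi}\ge\sqrt{nh/(2\pi e)}\ge1$. Let $D_l$ be the difference of the two counts in \eqref{eq:F}. It is a sum of independent symmetric $\{0,\pm1\}$ variables, and
\[
\E D_l^2=2\nu_l\chi_l,\qquad\chi_l=\PP(z_1\notin\cI_l\mid u_1\in\cI_l).
\]

Suppose that $d\le r$, so $\Delta\le h/256$. Given $u_1\in[0,L)$, we have $|z_1-u_1|\le\Delta^2L/2+\Delta|g|\le\Delta(1/2+|g|)$, with $g$ standard normal and independent of $u_1$. The density of $u_1$ given $u_1\in\cI_l$ is at most $e/h$, because $Lh\le1$. Thus $\chi_l\le(2e/h)\Delta\,\E(1/2+|g|)\le1/32$, and $\E F\le M/4$.

Suppose that $d\ge1500(r\vee n^{-1})$, so $\Delta\ge2h$. Then $\chi_l\ge1/2$. Indeed, for $\theta\le0$ the variable $z_1$ is negative with conditional probability at least $1/2$, and for $\theta>0$ its conditional variance is at least $2h^2$. Put $v=\E D_l^2\ge\nu_l\ge1$. Then $\E D_l^4\le v+3v^2\le4v^2$, so H\"older's inequality gives $\E|D_l|\ge\sqrt v/2$. Thus $\E F\ge M/2$.

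Finally, $F=\|\sum_iV_i\|_1$ for independent vectors with $\|V_i\|_1\le2$ and $\sum_i\E\|V_i\|_1^2\le4M$. By (F2), a deviation of $M/8$ in either direction has probability at most $e^{-M/540}$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $q\le2/3$ and $1\le s\le p$. Then $\log|\cN_s|\le Cs\log p$. If $\beta\in\Sph$ and $\|v-\beta\|\le1$, then
\[
\|\mathsf T_s(v)-\beta\|\le4\|v-\beta\|+2\tau_s(\beta)+2p^{-1/2-1/\gamma}.
\]
There is $C_0=C_0(q,R)$ such that, for $\beta\in\cW_q$, the last two terms sum to at most $C_0s^{-1/\gamma}$, and $\tau_s^{(1)}(\beta)\le C_0s^{1/2-1/\gamma}$.
\end{lemma}

\begin{proof}
The size bound counts supports and grid values. The best $s$-term approximation of $v$ is within $\|v-\beta\|+\tau_s(\beta)$ of $v$. Rounding moves it by at most $p^{-1/2-1/\gamma}$, and normalizing at most doubles the distance to $\beta$. The last claims follow by summing $i^{-2/q}$ and $i^{-1/q}$ over $i>s$.
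\end{proof}

\section{Analysis of the Quasi-Polynomial Estimator}\label{app:alg}
\subsection{Proof of Theorem \ref{thm:alg}}
Take $A$ from Lemma~\ref{lem:step}. Then choose $c_1$ small and $C_1\ge A$ large. Finally, choose the constants in the hypotheses so that $\sigma_n\le r=\delta_0/1500$.

\medskip\noindent\textbf{Stage I.}
By Lemma~\ref{lem:net}, the balls of radius $r$ centered in $\cN_{s(r)}$ cover $\cW_q$. Since $r^{1-\gamma}\log p\le c_1^{1-\gamma}$,
\[
\log|\cN_{s(r)}|\le Cr^{-\gamma}\log p<\lambda/r\le\lambda m(r).
\]
Theorem~\ref{thm:ub} gives $\|b-\bt\|\le\delta_0$ except with probability $2e^{-cn_*}$. The search costs $e^{O(n_*)}$ operations.

\medskip\noindent\textbf{Stage II.}
For $\eps_*<\delta\le\delta_0$ we have $\sigma\le\delta/A$, $h\le1$, and
\[
\delta^{-\gamma}\log p\le(c_1^{1-\gamma}/\delta)\wedge(C_1^{-\gamma}n),\qquad M\ge(\delta^{-1}\wedge n)/(2A)\gtrsim n_* .
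\]
So $s(\delta)\log p$ is as small a multiple of $M$ as we wish. The iterate depends on the data, but it lies in the fixed set $\cN_{s(\delta)}$, or in $\cN_{s(r)}$ at the first step. In both cases it is $1500\,s(\delta)$-sparse, and the set has logarithmic size $O(s(\delta)\log p)$. We apply Lemma~\ref{lem:step} to all points of this set within $\delta$ of $\bt$. The union bound fails with probability at most $3e^{-cM}$.

Outside this event, Lemma~\ref{lem:net} bounds the new error by $4\delta/10+\delta/16\le\delta/2$. There are $O(\log n)$ steps, and $n_*\ge\log p$, so the total failure probability is at most $e^{-cn_*}$. Each step is a convex program of polynomial size, to be solved to inverse-polynomial accuracy. \qed

\subsection{Proof of Theorem \ref{thm:perm}}
The output lies in a fixed set of size at most $e^{n/2}$. By (F1) and a union bound, $\|y-X\widehat\beta\|^2\le10n\eps_*^2$ with probability $1-o(1)$. Let $\widehat y_i$ be the response that $\widehat\Pi_1$ gives to row $i$. Sorting minimizes the distance to $X\widehat\beta$, so
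\begin{equation}\label{eq:yhat}
\|\widehat y-y\|\le2\|y-X\widehat\beta\|\le7\sqrt n\,\eps_* .
\end{equation}
Let $g_i=\min_{j\ne i}|y_i-y_j|$. Then $\PP(g_i\le t)\le nt$.

\medskip\noindent\textbf{Part (a).}
A wrong label has $|\widehat y_i-y_i|\ge g_i$. The number of errors is therefore at most $49n\eps_*^2/t^2+\#\{i:g_i\le t\}$. Take $t=\sqrt{\eps_*/n}$.

\medskip\noindent\textbf{Part (b).}
Let $U=\{i:g_i>7\sqrt n\eps_*\}$. By \eqref{eq:yhat}, the pairs that are kept are exactly $(x_i,y_i)$, $i\in U$. Also $\E|U^c|=o(\sqrt n)$. Apply (F4), with $s\asymp n/\log p$, to all the $e^{o(n)}$ row sets that omit at most $\sqrt n$ rows. This gives $\|\widetilde\beta-\bt\|\le C\eps_*$ with probability $1-o(1)$.

Now regard $\widetilde\beta$ as computed from the true pairs in $U$, and condition on $X\bt$, $w$ and the rows in $U$. This fixes $U$ and $\widetilde\beta$. The projections of the other rows onto the orthogonal complement of $\bt$ remain independent standard Gaussian vectors. Hence $\max_{i\notin U}|y_i-\ip{x_i}{\widetilde\beta}|\le C\eps_*\sqrt{\log n}$ with probability $1-o(1)$. Since $\PP(\min_ig_i\le t)\le n^2t$, this is less than half of every gap with probability $1-o(1)$. Sorting then assigns the remaining labels correctly. \qed

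\subsection{Supporting lemma}
\begin{lemma}\label{lem:step}
There is an absolute constant $A$ with the following property. Let $\bt\in\cW_q$ and $s=s(\delta)$. Let $b$ be a fixed $1500s$-sparse unit vector with $\|b-\bt\|\le\delta$. Suppose that $\sigma\le\delta/A$, $h\le1$ and $s\log p\le M/A^2$. Then the program in Stage II gives $\|b+\widehat v-\bt\|\le\delta/10$, except with probability $3e^{-cM}$.
\end{lemma}

\begin{proof}
The constants $c,C$ in Steps I--III are absolute and do not depend on $A$. Let $\alpha=\ip\bt b\ge1-\delta^2/2$ and $v^\natural=\bt-\alpha b$. Then $v^\natural\perp b$ and $\|v^\natural\|\le\delta$. Splitting the coordinates at the union of the support of $b$ and the $s$ largest entries of $\bt$ gives
\[
\|v^\natural\|_1\le\delta\sqrt{\|b\|_0+s}+\delta\sqrt s/8 .
\]
This is at most $3\delta\sqrt s$ if $b$ is $s$-sparse, and at most $40\delta\sqrt s$ in general. Accordingly, in the first pass of Stage II, where $b$ comes from Stage I, the constant $3$ in the $\ell_1$ constraint is taken to be $40$. In all later passes $b$ is $s$-sparse. So $v^\natural$ is feasible, and every feasible $v$ has $\|v\|_1\le40\delta\sqrt s$.

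\medskip\noindent\textbf{Step I: the linearization error.}
Write $\widetilde y-\widetilde Xv^\natural=\sum_iV_i$, where
\[
V_i=f(u_i)-f(z_i)-f'(z_i)\ip{x_i}{v^\natural}.
\]
These vectors are independent. They are centered, because $u_i$ and $z_i$ have the same law and $\ip{x_i}{v^\natural}$ is independent of $z_i$. The variable
\[
\zeta_i=u_i-z_i-\ip{x_i}{v^\natural}=(\rho\alpha-1)z_i+(\rho-1)\ip{x_i}{v^\natural}+\rho\sigma w_i
\]
is normal with standard deviation at most $3\delta/A$, as $\delta\le1/A$. The function $f'$ is Lipschitz, with $\|f'\|_1\le\pi$ and $\|f''\|_1\le2\pi^2/h$ almost everywhere. Therefore
\[
\|V_i\|_1\le\pi^2(u_i-z_i)^2/h+\pi|\zeta_i|\qquad\text{and}\qquad\|V_i\|_1\le\pi|u_i-z_i|+\pi|\ip{x_i}{v^\natural}| .
\]
The first bound gives $\E\|\sum_iV_i\|_1\le(Mn\,\E\|V_1\|^2)^{1/2}\le C\sqrt{Mn}\,\delta/A$. The second shows that $\|V_i\|_1$ has sub-Gaussian norm at most $C\delta$. By (F2), except with probability $e^{-cM/A^2}$,
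\begin{equation}\label{eq:lin}
\|\widetilde y-\widetilde Xv^\natural\|_1\le C\sqrt{Mn}\,\delta/A .
\end{equation}

\noindent\textbf{Step II: the new design.}
Each $z_i$ lies in at most one bin. So, given $z$, the rows of $\widetilde X$ projected onto $b^\perp$ are independent standard Gaussian vectors multiplied by $\omega_l=(\sum_if_l'(z_i)^2)^{1/2}$. Clearly $\|\omega\|\le\pi\sqrt n$.

Each bin contains an interval of length $h/4$ on which $|f'_l|\ge1$. The number $N_l$ of $z_i$ in that interval is binomial with mean at least $\nu=nh/17$, and $\nu\ge4$ if $A\ge68$. Hence $\E(N_l\wedge\nu)\ge\nu-\sqrt\nu\ge\nu/2$. Changing one $z_i$ changes $\sum_lN_l\wedge\nu$ by at most one, and $M\nu\ge n/34$. By the bounded differences inequality, this sum is at least $M\nu/4$ except with probability $e^{-cn}$. Since $\omega_l\ge(N_l\wedge\nu)/\sqrt\nu$, we obtain $\|\omega\|_1\ge\sqrt{Mn}/24$.

Apply (F3) with $t=\sqrt M/A$. Except with probability $e^{-M/(2A^2)}$, every difference $v$ of two feasible points satisfies
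\begin{equation}\label{eq:rip}
\|\widetilde Xv\|_1\ge c\sqrt{Mn}\,\|v\|-C\sqrt{Mn}\,\delta/A .
\end{equation}

\noindent\textbf{Step III: conclusion.}
By optimality, $\|\widetilde X(\widehat v-v^\natural)\|_1\le2\|\widetilde y-\widetilde Xv^\natural\|_1$. Together with \eqref{eq:lin} and \eqref{eq:rip}, this gives $\|\widehat v-v^\natural\|\le C\delta/A$. The same holds if the program is solved only to additive accuracy $\delta/A$. Finally, $\|b+v^\natural-\bt\|=1-\alpha\le\delta/(2A)$. Taking $A$ large completes the proof.
\end{proof}

\section{Useful Facts About Probability Inequalities}\label{app:facts}
\noindent\textbf{(F1)} $\PP(\chi^2_n>5n)\le e^{-n}$ \citep[Lemma 1]{LM}.

\medskip\noindent\textbf{(F2)} Let $V_1,\dots,V_n$ be independent vectors in a normed space, and put $F=\|\sum_iV_i\|$. Then $F-\E F$ is a sum of martingale differences bounded by $\|V_i\|+\E\|V_i\|$, with conditional variances at most $\E\|V_i\|^2$. This is Yurinskii's decomposition \citep[Section 6.3]{LT}. If $\|V_i\|\le a$ and $\sum_i\E\|V_i\|^2\le v$, each tail at level $t$ is at most $\exp(-t^2/(2v+4at/3))$ \citep{Fre}. If each $\|V_i\|$ has sub-Gaussian norm at most $a$, Azuma's argument bounds each tail by $\exp(-ct^2/(na^2))$.

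\medskip\noindent\textbf{(F3)} Let $g_l$ be independent standard Gaussian vectors in a subspace of $\RR^p$, and let $\omega_l\ge0$. With probability at least $1-e^{-t^2/2}$, every $v$ in the subspace with $\|v\|\le a$ and $\|v\|_1\le a'$ satisfies
\[
\sum_l\omega_l|\ip{g_l}v|\ge\sqrt{2/\pi}\,\|\omega\|_1\|v\|-\|\omega\|\big(2a'\sqrt{2\log(2p)}+at\big).
\]
Indeed, symmetrization and contraction bound the expected supremum of the deviation by $2\|\omega\|a'\sqrt{2\log(2p)}$, and the supremum is an $a\|\omega\|$-Lipschitz function of $(g_l)$. This argument is from \citet{PV}.

\medskip\noindent\textbf{(F4)} Let $Y$ be an $N\times p$ standard Gaussian matrix and $1\le s\le cN/\log p$. With probability at least $1-2e^{-cN}$, the following holds whenever $\|y-Y\beta\|\le t$. Every minimizer $\widetilde\beta$ of $\|b\|_1$ subject to $\|y-Yb\|\le t$ satisfies
\[
\|\widetilde\beta-\beta\|\le C\big(t/\sqrt N+\tau^{(1)}_s(\beta)/\sqrt s\big)
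\]
\citep{Can,BDDW}.

\end{document}
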